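# The Steiner Equivalent Subgraph Polyhedra for 2-Sums of $K_4$ with Two Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjar proved that the Steiner dicut inequalities and the trivial inequalities describe the Steiner equivalent subgraph polyhedra of strongly connected series-parallel digraphs. We show how badly this fails for strongly connected orientations of 2-sums of $K_4$, even with two terminals. On this class the integrality gap comes arbitrarily close to 2, the largest value that two terminals allow in any digraph. Any given positive integers occur together as coefficients of a facet, both for the Steiner equivalent subgraph dominant and for the Steiner dicut dominant, on digraphs of the class whose size is polynomial in the encoding length of the integers. For the wider class of planar digraphs, we show that every rational polytope is affinely isomorphic to a face of a two-terminal relaxation.

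**Key Words:** Steiner equivalent subgraphs, Steiner dicuts, integrality gap, facets, Chvátal rank, 2-sums.

## 1 Introduction

Let $G=(V,A)$ be a strongly connected digraph with a set $S\subseteq V$ of *terminals*. A subgraph of $G$ is *Steiner equivalent* if it contains a dipath from every terminal to every other one. We write $SESP(G,S)$ for the convex hull of the incidence vectors of these subgraphs, and $DSESP(G,S)=SESP(G,S)+R^A_+$ for its dominant.

The set $\delta^+(W)$ of arcs leaving $W\subset V$ is a *Steiner dicut* if both $W$ and $V\setminus W$ contain a terminal. The dominant of the convex hull of the incidence vectors of the Steiner dicuts is denoted by $DSCP(G,S)$. Every point of $SESP(G,S)$ satisfies

$$x(\delta^+(W))\ge 1\quad\text{for every Steiner dicut }\delta^+(W),\tag{1}$$

$$x(e)\ge 0\quad\text{for every } e\in A,\tag{2}$$

$$x(e)\le 1\quad\text{for every } e\in A.\tag{3}$$

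As in [9], $P(G,S)$ is the polytope given by (1)–(3), and $DP(G,S)$ is the polyhedron given by (1)–(2). For costs $c\ge0$, the *integrality gap* is the minimum of $cx$ over $SESP(G,S)$ divided by its minimum over $P(G,S)$.

When $S=\{s,t\}$, the gap is at most 2. Indeed, by the max-flow min-cut theorem, every point of $DP(G,S)$ dominates a unit $st$-flow and a unit $ts$-flow. It therefore costs at least as much as a shortest dipath in either direction, and the union of two such dipaths is Steiner equivalent.

These polyhedra were first studied for $S=V$. Chopra [3] gave families of facets. Chopra [4] and Margot and Schaffers [11] proved that the relaxations are exact on strongly connected series-parallel digraphs. Hadjar [9] extended this to every terminal set, and deduced that $DSCP(G,S)$ is then described by inequalities with 0/1 coefficients as well.

The negative results that we know of use more than two terminals. Chopra [4] showed that the relaxation is not exact on the bidirected $K_4$ with four terminals. The gaps found by Zosin and Khuller [14] for directed Steiner trees, which carry over to our problem, grow with the number of terminals. Pritchard [12], improving on Boyd and Pulleyblank [1], found extreme points of the subtour relaxation with Fibonacci denominators, and derived extreme points of $DP(G,V)$ with exponentially large denominators.

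With few terminals one might expect much more structure. The optimization problem is polynomially solvable for fixed $|S|$ (Feldman and Ruhl [7]). Moreover, for undirected graphs, Conforti and Kaibel [5] proved that the facets of the Steiner cut dominant have integer coefficients bounded by a function of the number of terminals alone.

Our aim is to show that Hadjar's results have no approximate or bounded-coefficient extension to the next class of graphs, even with two terminals. That class consists of the 2-sums of copies of $K_4$, which are planar and have treewidth three. In Section 2 we prove that, for their strongly connected orientations, the trivial bound 2 on the gap is tight and facets of $DSESP(G,S)$ can contain arbitrary coefficients. In Section 3 we prove the same for the facets of $DSCP(G,S)$, so the theorem of Conforti and Kaibel has no directed counterpart. We also show there that, on general planar digraphs with two terminals, $P(G,S)$ can have any rational polytope as a face. Section 4 contains some final comments.

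We use the following terminology. A *2-sum* of two undirected graphs is obtained by identifying an edge of one with an edge of the other and then deleting that edge. A *binary tree* is a rooted tree in which each node $u$ is either a leaf or an *internal* node with a left child $u0$ and a right child $u1$. The root is always internal, so each leaf is either a *left leaf* or a *right leaf*. A node is *below* $u$ if it is $u$ or a descendant of $u$. Dipaths are simple and are identified with their arc sets. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$ From now on, $S=\{s,t\}$.

## 2 $SESP(G,S)$ and $DSESP(G,S)$ for 2-sums of $K_4$

We first describe the digraphs and establish four lemmas about them.

Let $T$ be a binary tree with root $s$. The digraph $G_T$ has the nodes of $T$ and one more node $t$. Its arcs are:

- for each internal node $u$, the directed triangle formed by $(u,u0)$, $e_u=(u0,u1)$ and $(u1,u)$;
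- for each right leaf $v$, the arc $(v,t)$;
- for each left leaf $v$, the arc $(t,v)$;
- the arc $e_0=(s,t)$.

**Remark 1** *If $T$ has $n$ internal nodes, then $G_T$ has $2n+2$ nodes and $4n+2$ arcs. It is strongly connected and has no parallel or anti-parallel arcs. Its underlying graph is obtained from the $n$ copies of $K_4$ on the sets $\{u,u0,u1,t\}$ by 2-sums along the edges $ut$, where $u\ne s$ is internal.*

The digraph $G_T-t$ is a tree of directed triangles, so it has exactly one dipath from any node to any other. Hence the $st$-dipaths of $G_T$ are $e_0$ and, for each right leaf $v$, one dipath $P_v$ ending with $(v,t)$. The $ts$-dipaths are, for each left leaf $v$, one dipath $Q_v$ beginning with $(t,v)$.

**Lemma 1** *Let $u$ be internal. Then $e_u\in P_v$ if and only if $v$ is below $u1$, and $e_u\in Q_v$ if and only if $v$ is below $u0$. An $st$-dipath and a $ts$-dipath of $G_T$ have at most one arc in common.*

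**Proof.** The dipath $P_v$ moves from $u$ to $u0$ by $(u,u0)$, and from $u$ to $u1$ by $(u,u0)$ and $e_u$. The dipath $Q_v$ moves from $u1$ to $u$ by $(u1,u)$, and from $u0$ to $u$ by $e_u$ and $(u1,u)$. This gives the first assertion. It also shows that a common arc of $P_v$ and $Q_{v'}$ is an arc $e_u$ with $v$ below $u1$ and $v'$ below $u0$. Such a node $u$ is the lowest common ancestor of $v$ and $v'$. □

We associate two homogeneous linear systems with $T$. The first has a pair of unknowns $(p_u,q_u)$ for each node and an unknown $r_u$ for each internal node:

$$\begin{cases}(p_{u0},q_{u0})=(p_u,\;q_u-r_u),\quad (p_{u1},q_{u1})=(p_u-r_u,\;q_u)& u\text{ internal},\\ q_v=0 & v\text{ a left leaf},\\ p_v=0& v\text{ a right leaf}.\end{cases}\tag{4}$$

The second has unknowns $(f_u,g_u)$ and $z_u$:

$$\begin{cases}(f_{u0},g_{u0})=(f_u-z_u,\;z_u),\quad (f_{u1},g_{u1})=(z_u,\;g_u-z_u)& u\text{ internal},\\ f_v=0 & v\text{ a left leaf},\\ g_v=0& v\text{ a right leaf}.\end{cases}\tag{5}$$

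A *length labelling* is a solution of (4) whose three values at each internal node are positive. A *flow labelling* is such a solution of (5). In both cases, the pair at $u$ is the *label* of $u$. The label of a leaf has one zero and one positive coordinate.

**Lemma 2** *(a) If $T$ has a length labelling, then every real solution of (4) is a multiple of it.*

*(b) Every binary tree has a flow labelling, and every real solution of (5) is a multiple of it.*

**Proof.** Both parts follow by induction from the leaves, applied to the subtree below each node.

(a) The equations at an internal node $u$ are equivalent to
$$p_{u0}+q_{u0}=p_{u1}+q_{u1},\qquad p_u=p_{u0},\qquad q_u=q_{u1},\qquad r_u=p_{u0}-p_{u1}.$$
At a leaf, any solution is a multiple of the given labelling. Suppose that it equals $\theta_0$ times the labelling below $u0$, and $\theta_1$ times the labelling below $u1$. Both sides of the first equation are positive for the labelling, so $\theta_0=\theta_1$. The other three equations extend this factor to $u$.

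(b) The equations at $u$ are equivalent to
$$g_{u0}=f_{u1}=z_u,\qquad f_u=f_{u0}+f_{u1},\qquad g_u=g_{u0}+g_{u1}.\tag{6}$$
The solutions at a left leaf are the multiples of $(0,1)$, and those at a right leaf are the multiples of $(1,0)$. Suppose that the solutions below each child of $u$ are the multiples of one nonnegative solution, positive at internal nodes. For these two solutions we have $g_{u0}>0$ and $f_{u1}>0$. The equation $g_{u0}=f_{u1}$ thus fixes a positive ratio between the two factors, and (6) then determines positive values at $u$. □

A length labelling defines costs $c$ on $A\setminus\{e_0\}$: put $c(e_u)=r_u$, and $c(e)=0$ on the other arcs. By Lemma 1 and (4),

$$c(P_v)=p_s\ \text{ for every right leaf } v,\qquad c(Q_v)=q_s\ \text{ for every left leaf } v.\tag{7}$$

A flow labelling defines capacities $w$ on $A\setminus\{e_0\}$: for internal $u$ and leaves $v$, put
$$w(u,u0)=f_u,\quad w(e_u)=z_u,\quad w(u1,u)=g_u,\quad w(v,t)=f_v,\quad w(t,v)=g_v.$$
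The values $c(e_0)$ and $w(e_0)$ will be specified each time.

**Lemma 3** *The vector $w$ is the componentwise maximum of an $st$-flow of value $f_s$ and a $ts$-flow of value $g_s$, each a nonnegative combination of dipaths. If $T$ also has a length labelling, then*
$$\sum_{u\text{ internal}} r_uz_u=p_sf_s=q_sg_s .$$

**Proof.** Send $f_v$ units along each $P_v$, and $g_v$ units along each $Q_v$. By (6), $f_u$ is the sum of the $f_v$ over the leaves below $u$, and likewise for $g_u$. So the first flow has value $f_s$, and carries $f_u$ on $(u,u0)$ and $f_{u1}=z_u$ on $e_u$. The second has value $g_s$, and carries $g_u$ on $(u1,u)$ and $g_{u0}=z_u$ on $e_u$. Their maximum is $w$. Each of them costs $\sum r_uz_u$, and (7) gives the identity. □

**Lemma 4** *Let $p$ and $q$ be positive integers with $\max\{p,q\}\le5\min\{p,q\}$. There is a binary tree with $O(\log^2(p+q))$ nodes that has a length labelling with root label $(p,q)$ and a flow labelling with root label $(q,p)$.*

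**Proof.** By Lemmas 2(b) and 3, it suffices to find the length labelling. We grow the tree from the root, and a node becomes a leaf when its label has a zero coordinate. Consider a node labelled $(p,q)$ with $p\ge q>0$. The case $q>p$ is symmetric.

- *Rule 1.* If $p=q$ or $3q\le 2p$, take $r=q$. The children are labelled $(p,0)$ and $(p-q,q)$.
- *Rule 2.* Otherwise take $r=p-q$. The children are labelled $(p,2q-p)$ and $(q,q)$.

A node labelled $(q,q)$ has two leaves as children. The tree is therefore a single path with subtrees of at most three nodes attached, and we need only bound the length of that path.

After at most two applications of Rule 1, the ratio of the larger coordinate to the smaller is at most 3. From then on, Rule 1 either ends the path or gives two coordinates in $[p/3,2p/3]$. Rule 2 keeps the larger coordinate $p$, leaves the smaller one above $p/3$, and doubles their difference. So the ratio stays at most 3. Rule 2 is applied $O(\log(p+q))$ times in a row, and Rule 1 is applied $O(\log(p+q))$ times in all. □

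The following theorem is our main result.

**Theorem 1** *(i) For every $n\ge1$, there are a binary tree $T$ and costs $c\ge0$ such that the minimum of $cx$ over $P(G_T,S)$ is $n$, while every Steiner equivalent subgraph of $G_T$ costs at least $2n-1$.*

*(ii) Let $a_1,\dots,a_k$ be positive integers and let $L=2(a_1+\dots+a_k)$. There is a binary tree $T$ with $O(k\log^2L)$ nodes such that some facet defining inequality of $DSESP(G_T,S)$ has coefficients $a_1,\dots,a_k$ on $k$ distinct arcs.*

*(iii) For every $n\ge2$, there is a binary tree $T$ with $n$ internal nodes such that some facet defining inequality of $DSESP(G_T,S)$ has coefficients $F_1,\dots,F_n$ on the arcs $e_u$ and right-hand side $F_{n+1}$.*

**Proof.** We proceed in four claims.

**Claim 1** *Assertion (i) holds.*

**Proof.** Label the root $(n,n)$ and grow the tree by (4), taking $r_u=1$ at every node whose two coordinates are positive. The process is finite and yields a length labelling. Put $c(e_0)=n$.

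By (7), every $st$-dipath and every $ts$-dipath costs $n$. A Steiner equivalent subgraph contains one of each. By Lemma 1 they share at most one arc, which is an arc $e_u$ of cost 1. So the subgraph costs at least $2n-1$.

Now take the flow labelling of $T$ with $f_s=1$, and put $w(e_0)=0$. Lemma 3 gives $g_s=1$ and $cw=n$. It also shows that $w$ is the maximum of a convex combination of $st$-dipaths and a convex combination of $ts$-dipaths. Hence $w\in P(G_T,S)$. No point of $P(G_T,S)$ is cheaper, since each one dominates a unit $st$-flow. □

**Claim 2** *Let $T$ have a length labelling, and suppose that $s0$ is a leaf and $s1$ is internal. Put $c(e_0)=p_s-q_s$. Then $cx\ge p_s$ defines a facet of $DSESP(G_T,S)$.*

**Proof.** As $s0$ is a leaf, $r_s=q_s$. Hence $c(e_0)=p_{s1}>0$. A Steiner equivalent subgraph without $e_0$ contains some $P_v$, and one with $e_0$ also contains some $Q_v$. By (7), it costs at least $p_s$ in both cases. So the inequality is valid.

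The only arc of positive cost in $Q_{s0}$ is $e_s$. This arc lies in every $P_v$, because all right leaves are below $s1$. The following Steiner equivalent subgraphs therefore cost exactly $p_s$:

$$P_v\cup Q_{s0}\ \ (v\text{ a right leaf}),\qquad \{e_0\}\cup Q_v\ \ (v\text{ a left leaf}).\tag{8}$$

Let $c'x=p'$ be an equation satisfied by the whole face. The dominant is full-dimensional, so it is enough to show that $(c',p')$ is a multiple of $(c,p_s)$.

If $c(e)=0$, then increasing $x(e)$ keeps a point in the face, and so $c'(e)=0$. Put $q'=p'-c'(e_0)$. The subgraphs (8) now give $c'(P_v)=p'$ for all right leaves and $c'(Q_v)=q'$ for all left leaves.

Label the root $(p',q')$, put $r'_u=c'(e_u)$, and propagate the labels by the first line of (4). By Lemma 1, the first coordinate at a right leaf $v$ is $p'-c'(P_v)=0$, and the second coordinate at a left leaf $v$ is $q'-c'(Q_v)=0$. We thus have a real solution of (4). By Lemma 2(a), it is $\theta$ times the given labelling for some $\theta$. Finally $c'(e_0)=p'-q'=\theta c(e_0)$, so $(c',p')=\theta(c,p_s)$. □

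**Claim 3** *Assertion (ii) holds.*

**Proof.** Label the root $(2L,L)$ and take $r_s=L$. Then $s0$ is a leaf and $u_1=s1$ is labelled $(L,L)$. For $j=1,\dots,k$, take $r_{u_j}=a_j$ and let $u_{j+1}$ be the right child of $u_j$. The node $u_{k+1}$ and the left children of $u_1,\dots,u_k$ have integer labels with both coordinates in $[L/2,L]$. Complete the tree below these $k+1$ nodes by Lemma 4, and apply Claim 2. □

**Claim 4** *Assertion (iii) holds.*

**Proof.** Label the root $(F_{n+1},F_n)$ and always take $r_u=\min\{p_u,q_u\}$. This is the subtractive Euclidean algorithm. The internal nodes form a path. For $j=n,\dots,1$, their labels have coordinates $F_{j+1}$ and $F_j$ in some order, and $r_u=F_j$. The node $s0$ is a leaf and $s1$ is internal, so Claim 2 applies. □

The three assertions are now proved. □

For $n=2$, the digraph of (iii) has six nodes and the facet is $x(e_0)+x(e_s)+x(e_{s1})\ge2$. In general, the numbers $r_u$ of Claim 4 are the sides of the squares in Euclid's dissection of a rectangle. The idea of imposing two linear systems on the same arcs was suggested by the theory of such dissections, due to Brooks, Smith, Stone and Tutte [2].

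Large coefficients also force many rounds of cutting planes. Recall that the *Chvátal closure* of a rational polyhedron is obtained by adding $ax\ge\lceil\beta\rceil$ for every valid inequality $ax\ge\beta$ with $a$ integer. The *Chvátal rank* is the number of closures needed to reach the integer hull.

**Corollary 1** *Let $G$ be the digraph of Theorem 1(iii), which has $m=4n+2$ arcs. Every integer system describing $DSESP(G,S)$ or $SESP(G,S)$ has a left-hand side coefficient of absolute value at least $F_n$. Both $DP(G,S)$ and $P(G,S)$ have Chvátal rank at least $\log F_n/\log m=\Omega(m/\log m)$.*

**Proof.** A system describing $DSESP(G,S)$ contains a positive multiple of the facet of Claim 4. The multiplier is an integer because $F_1=1$.

For $SESP(G,S)$, fix $x(e)=1$ on all arcs with $c(e)=0$. The resulting polytope lies in the space of the other $n+1$ arcs. By the proof of Claim 2, the restrictions of the subgraphs (8) affinely span the hyperplane $cx=F_{n+1}$. The all-ones vector belongs to the polytope and lies off this hyperplane. So the polytope is full-dimensional and has the same facet, and the same argument applies.

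The rest is a standard argument (see [13, Chapter 23]). Let $Mx\ge d$ be a feasible integer system in $m$ variables, with the entries of $M$ at most $\Delta$ in absolute value. By duality and Carathéodory's theorem, we need only consider cuts $\lambda Mx\ge\lceil\lambda d\rceil$ in which $\lambda M$ is integer and $\lambda\ge0$ has at most $m$ nonzero entries. Such a cut is the sum of $\lfloor\lambda\rfloor Mx\ge\lfloor\lambda\rfloor d$ and the cut given by $\lambda-\lfloor\lambda\rfloor$. The latter has integer coefficients of absolute value at most $m\Delta$. The $j$-th closure of either relaxation thus has an integer description with left-hand side coefficients at most $m^j$. It can be the integer hull only if $m^j\ge F_n$. □

## 3 The Steiner dicuts in 2-sums of $K_4$ and in planar digraphs

The polyhedra $DP(G,S)$ and $DSCP(G,S)$ form a blocking pair. By Fulkerson's theorem [8], an inequality $\bar xy\ge1$ defines a facet of $DSCP(G,S)$ if and only if $\bar x$ is an extreme point of $DP(G,S)$. We therefore study the faces of $DP(G,S)$.

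**Lemma 5** *Let $\prec_1$ be a linear order of $V$ from $s$ to $t$, and $\prec_2$ a linear order of $V$ from $t$ to $s$. Let $A_i$ be the set of arcs whose tail precedes their head in $\prec_i$, and suppose that $A_1\cup A_2=A$. Let $\Phi$ be the set of vectors $x\ge0$ whose restriction to $A_1$ is a unit $st$-flow and whose restriction to $A_2$ is a unit $ts$-flow. Then $\Phi$ is a face of $DP(G,S)$ and of $P(G,S)$.*

**Proof.** Let $\Phi'$ be the face of $DP(G,S)$ on which $x(\delta^+(W))=1$ for every nonempty proper initial segment $W$ of either order. For an initial segment of $\prec_i$, all leaving arcs are in $A_i$ and no entering arc is. Hence $\Phi\subseteq\Phi'$.

Conversely, let $x\in\Phi'$ and let $\varphi\le x$ be a unit $st$-flow. For every nonempty proper initial segment $W$ of $\prec_1$,
$$1=\varphi(\delta^+(W))-\varphi(\delta^+(V\setminus W))\le x(\delta^+(W))=1 .$$
So $\varphi=x$ on the arcs leaving $W$, and $\varphi=0$ on the arcs entering $W$. Every arc of $A_1$ leaves such a segment, and every other arc enters one. Thus the restriction of $x$ to $A_1$ is a unit $st$-flow. The same argument applies to $A_2$, so $\Phi=\Phi'$.

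Every arc lies in one of the tight dicuts. Hence $\Phi\subseteq P(G,S)$, and $\Phi$ is a face of $P(G,S)$ too. □

**Theorem 2** *Let $T$ be a binary tree with a flow labelling such that $f_s\le g_s$, and put $w(e_0)=g_s-f_s$. Then $wy\ge g_s$ defines a facet of $DSCP(G_T,S)$. Moreover, assertions (ii) and (iii) of Theorem 1 remain true with $DSCP$ in place of $DSESP$.*

**Proof.** Let $\prec_1$ list $T$ in preorder, followed by $t$. Let $\prec_2$ list $t$, followed by $T$ in postorder. Then $u\prec_1u0\prec_1u1$ and $u0\prec_2u1\prec_2u$. So $A_1$ consists of $e_0$ and the arcs $(u,u0)$, $e_u$, $(v,t)$, while $A_2$ consists of the arcs $(t,v)$, $e_u$, $(u1,u)$. Lemma 5 applies, and the proof of Lemma 3 shows that $w/g_s\in\Phi$.

Let $x\in\Phi$. For internal $u$, put $f'_u=x(u,u0)$, $z'_u=x(e_u)$ and $g'_u=x(u1,u)$. Label each right leaf $v$ by $(x(v,t),0)$, and each left leaf $v$ by $(0,x(t,v))$. Conservation of the two flows at $u0$ and $u1$ is exactly the first line of (5). We also have $g'_s=1$ and $x(e_0)=1-f'_s$. Lemma 2(b) now gives $x=w/g_s$. So $\Phi$ is a single extreme point, and the first statement follows.

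For (iii), take the tree of Claim 4. The values $(f_u,g_u,z_u)=(q_u,p_u,r_u)$ at the internal nodes extend by (5) to a flow labelling, because $r_u=\min\{p_u,q_u\}$. Its root label is $(F_n,F_{n+1})$, as required.

For (ii), we build a flow labelling from the bottom up. By (6), a left subtree with root label $(\alpha,z)$ and a right subtree with root label $(z,\beta)$ can be joined under a new root labelled $(\alpha+z,z+\beta)$. A tree with one internal node has a flow labelling with root label $(\mu,\mu)$ and $z=\mu$, for any $\mu>0$. Hence a tree with integer root label $(\mu,\mu)$ can be enlarged in two ways.

- Joining it to a three-node tree labelled $(\mu,\mu)$ gives the root label $(2\mu,2\mu)$.
- Let $\nu$ be an integer in $[\mu,5\mu]$. Joining a left subtree labelled $(\nu,\mu)$ gives $(\mu+\nu,2\mu)$. Then joining a right subtree labelled $(2\mu,\mu+\nu)$ gives $(3\mu+\nu,3\mu+\nu)$. Lemma 4 supplies both subtrees.

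For each $j$, start from the three-node tree labelled $(a_j,a_j)$, and note that $4a_j\le2L$. Double the label until $4\mu\le2L\le8\mu$, and then apply the second operation with $\nu=2L-3\mu$. This gives a tree with $O(\log^2L)$ nodes, with root label $(2L,2L)$, and with a node where $z_u=a_j$.

Add three-node trees labelled $(2L,2L)$ until the number of trees is a power of two, and join the trees in pairs, round by round. The final tree has $O(k\log^2L)$ nodes and satisfies $f_s=g_s$. The first statement of the theorem applies to it. □

**Remark 2** *The exponential growth in Theorem 2 is optimal up to the base: for any strongly connected digraph with two terminals, each facet of $DSCP(G,S)$ has an integer form with entries at most $8^{|A|}$.*

Indeed, $DP(G,S)$ is the projection of the polyhedron of triples $(x,\varphi,\psi)$, where $\varphi$ and $\psi$ are unit flows in the two directions with $0\le\varphi,\psi\le x$. Each extreme point of $DP(G,S)$ has coordinates at most 1 and is the image of an extreme point of that polyhedron. The constraint matrix has $3|A|$ columns, each with at most four nonzero entries, all equal to $\pm1$. Cramer's rule and Hadamard's inequality give the bound.

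On general planar digraphs, whole faces can be prescribed. The next theorem is in the line of the universality results of Itai [10] for two-commodity flows and of De Loera and Onn [6] for transportation polytopes. The binary encoding in the first step of its proof is the usual device of such results.

**Theorem 3** *Let $Q=\{y\in R^d_+:My=b\}$ be a nonempty polytope, with $M$ and $b$ integer. There is a strongly connected planar digraph $G$ with two terminals, of size polynomial in the encoding length of $(M,b)$, such that $Q$ is affinely isomorphic to a common face of $P(G,S)$ and $DP(G,S)$.*

**Proof.** We first show that $Q$ is affinely isomorphic to the solution set of a system of polynomial size of the form

$$\eta\ge0,\qquad\sum_{i=1}^N\eta_i=1,\qquad\sum_{i\in K_{2j-1}}\eta_i=\sum_{i\in K_{2j}}\eta_i\quad(j=1,\dots,k),\tag{9}$$

where the $K_\ell$ are nonempty subsets of $\{1,\dots,N\}$.

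Introduce a variable $y_0$ and consider $My=by_0$. For $i=0,\dots,d$, let $y_{i,0}$ stand for $y_i$, and introduce variables satisfying
$$y'_{i,h}=y_{i,h},\qquad y_{i,h+1}=y_{i,h}+y'_{i,h}.$$
Then $y_{i,h}=2^hy_i$. Writing the entries of $M$ and $b$ in binary turns each equation of $My=by_0$ into an equality between two sums of distinct variables.

Add a variable $\sigma\ge0$, and require that $\sigma$ plus the sum of all variables with first index $i\ge1$ equal $y_{0,H}$. Choose $H$ so large that this gives $\sigma\ge0$ whenever $y_0=1$ and $y\in Q$. A polynomial $H$ suffices, since the extreme points of $Q$ have polynomial encoding length. If an equation has an empty side, add $\sigma$ to both sides.

The equations now imply that the sum of all the variables is $\lambda y_0$, for a constant $\lambda>0$. Requiring this sum to be 1 gives a system (9). Its solutions have $y_0=1/\lambda$ and correspond affinely and bijectively to the points of $Q$.

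Next we draw a graph in the plane, with red, blue and purple edges. Put $s=(-1,0)$, $t=(6k+1,0)$, and $h_\ell=(3\ell,0)$ for $0\le\ell\le2k$.

- For $i=1,\dots,N$, *track* $i$ is the polygonal line through $s$, $(0,i)$, $(6k,i)$ and $t$.
- For $i\in K_\ell$, the part of track $i$ between $(3\ell-2,i)$ and $(3\ell-1,i)$ is a purple edge. Straight blue edges join its left end to $h_{\ell-1}$ and its right end to $h_\ell$. The remaining parts of the tracks are red.
- Blue edges join $s$ to $h_0$ and $h_{2k}$ to $t$. For each $j$, a blue *bypass* joins $h_{2j-2}$ to $h_{2j}$ below the horizontal axis.

Every crossing is between a red edge and a blue edge. Place a new node at each crossing. Direct the red edges to the right and the blue edges to the left. Replace each purple edge, with left end $u$ and right end $v$, by two new nodes $a,a'$ and the five arcs
$$(u,a),\quad(v,a),\quad(a,a'),\quad(a',u),\quad(a',v).$$
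These can be drawn without crossings close to the purple edge, so the resulting digraph $G$ is planar.

To obtain $\prec_1$, order the nodes of the drawing by increasing abscissa, breaking ties arbitrarily, and insert each pair $a,a'$ just after its node $u$. To obtain $\prec_2$, reverse the order of the nodes of the drawing and insert each pair $a,a'$ just before $u$. In both orders $a$ precedes $a'$. Then $A_1$ consists of the red arcs and the dipaths $u,a,a',v$, and $A_2$ consists of the blue arcs and the dipaths $v,a,a',u$. So Lemma 5 applies. Every node lies on an $st$-dipath or a $ts$-dipath, and hence $G$ is strongly connected.

The arcs of $A_1$ form $N$ internally disjoint $st$-dipaths, one for each track. A unit flow on them is a vector $\eta\ge0$ with $\sum\eta_i=1$.

The arcs of $A_2$ form the two end arcs, the bypasses and, for each $\ell$ and each $i\in K_\ell$, a dipath from $h_\ell$ to $h_{\ell-1}$. These dipaths are internally disjoint. The one indexed by $(\ell,i)$ shares its arc $(a,a')$ with track $i$, so it must carry $\eta_i$. Conservation at $h_{2j-1}$ is then the $j$-th equation of (9). The remaining conditions put 1 on the end arcs and $1-\sum_{i\in K_{2j}}\eta_i$ on the $j$-th bypass, and this last value is automatically nonnegative.

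Thus $x\mapsto\eta$ is an affine bijection from $\Phi$ to the solution set of (9). □

## 4 Concluding remarks

Together with Hadjar's theorem, our results give a dichotomy. Consider a class of undirected graphs that is closed under minors and 2-sums. If it does not contain $K_4$, its members are series-parallel. By [9], every strongly connected digraph on such a graph then has gap 1 for every terminal set, and both dominants are described by inequalities with 0/1 coefficients. If the class contains $K_4$, it contains the underlying graph of every $G_T$. Two terminals then suffice for gaps tending to 2, and for exponentially large facet coefficients in both dominants.

None of this is caused by computational hardness, since the two-terminal problem is polynomially solvable on all digraphs [7]. The gap comes from the contrast between Lemmas 1 and 3. The two flows agree on every arc $e_u$, whereas two dipaths in opposite directions share at most one arc.

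Theorem 3 is proved for planar digraphs only, with no bound on their treewidth. We also leave open the exact gap on 2-sums of $K_4$ with three or more terminals, and the characterization of the individual two-terminal digraphs for which $DSESP(G,S)=DP(G,S)$.
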